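# The Price of Collusion in Private Federated High-Dimensional Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated sparse linear contextual bandits in which every data item must stay $(\epsilon,\delta)$-private against any $k$ of the $M$ agents. We determine the minimax regret up to logarithmic factors for every $k$, every horizon, every margin exponent $\alpha\in[0,1]$ and every $1/M\le\epsilon\le1$. At sparsity $s$, broadcasting a private model costs regret $s/\epsilon$. Keeping the model secret lowers the long-run cost of privacy to
$$\frac s\epsilon\,\min\Big\{1,\frac{k}{M\epsilon}\Big\}^{\min\{1,\ \alpha/(1-\alpha)\}},$$
and this is optimal. The cost can therefore fall as agents join, and it has a phase transition at $\alpha=1/2$. The upper bound rests on a self-consistent Lasso whose value does not depend on the policy that collected the data. The algorithm uses a trusted server and is not computationally efficient.

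## 1 Introduction

We consider $M$ agents who face the same contextual bandit for $T$ rounds. Rewards are linear in $d$-dimensional contexts, with an unknown $s$-sparse parameter. Anonymous (2025) treat this problem under the federated privacy notion of Dubey and Pentland (2020), called Fed-JDP. Their algorithm, HiBPA, runs ADMM with peeling and broadcasts the estimate. They state upper and lower bounds whose privacy terms do not depend on $M$ or $T$, apart from logarithms.

A private broadcast protects an agent against all other agents together. Fed-JDP constrains only the actions of one other agent, and the threat model that accompanies it has two colluders. A small coalition sees few actions, and these may reveal much less than a model does.

**Example 1.1.** *Thousands of clinics use one treatment-recommendation service. Two of them may compare their recommendations in order to learn about a patient of a third. A conspiracy of all the clinics is implausible. The service would like to know how much regret it saves by guarding only against small coalitions.*

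This leads to the question:

*How does the optimal regret depend on the number of agents who may collude?*

Table 1: Privacy term of the regret, without logarithms and before capping at $MT$. Earlier bounds are as stated by Anonymous (2025), whose assumptions differ slightly from ours (Section 2).

| | $\alpha=0$ | $1/2\le\alpha\le1$ |
|---|---|---|
| Earlier lower bound | $\sqrt s/\epsilon$ | – |
| Earlier upper bound | $s^{3/2}/\epsilon$ | $(s^{3/2}/\epsilon)^{1+\alpha}$ |
| Ours, tight, all others collude | $s/\epsilon$ | $s/\epsilon$ |
| Ours, tight, $k$ collude | $\sqrt{s\min\{s,kT\}}/\epsilon$ | $\min\{s/\epsilon,\ sk/(M\epsilon^2)\}$ |

**Our Contributions:** Put $N=MT$ and $\beta=\min\{1,k/(M\epsilon)\}$. We prove that the minimax regret is, up to logarithms,
$$\mathfrak R=\min\Big\{N,\ M+s^{\frac{1+\alpha}2}N^{\frac{1-\alpha}2}+\mathfrak P\Big\},\tag{1}$$
where the privacy term is
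$$\mathfrak P=\begin{cases}\min\Big\{N^{\frac{1-2\alpha}{2-\alpha}}(s\beta/\epsilon)^{\frac{1+\alpha}{2-\alpha}},\ (s/\epsilon)\,\beta^{\frac{\alpha}{1-\alpha}}\Big\},&0\le\alpha\le\frac12,\\[4pt] s\beta/\epsilon,&\frac12\le\alpha\le1.\end{cases}$$

1. In Section 3 we introduce the self-consistent Lasso. Theorem 1 shows that its value is the same under all sufficiently accurate logging models, and that deleting items barely moves its predictions.
2. In Section 4 we turn it into a bandit algorithm, SEAL. Theorem 2 proves privacy on every input, and Theorem 3 proves regret $\tilde O(\mathfrak R)$.
3. Theorem 4 gives the lower bound $\Omega(\mathfrak R)$, even when agents may use their own data freely.

Appendix A reviews the literature and credits the tools we borrow.

## 2 Model and Preliminaries

**Federated Model:** An *item* $j=(v,t)\in[M]\times[T]$ belongs to agent $v$ and round $t$. It has contexts $X_j=(x_{j,a})_{a\in[K]}$ in $[-1,1]^d$ and real rewards $(r_{j,a})_{a\in[K]}$. A *table* $Z$ lists all the items. In each round a trusted server receives the contexts of the $M$ current items and sends each agent an arm $a_j$. It then observes only the rewards $r_{j,a_j}$. The regret is
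$$R(T)=\sum_j\Big(\max_a x_{j,a}^\top\theta^*-x_{j,a_j}^\top\theta^*\Big).$$
Throughout, $2\le s\le d$, $1\le k<M$, $0<\epsilon\le1$ and $0<\delta\le1/2$.

**Privacy:** Privacy is required on all tables, with no statistical assumption.

**Definition 1 ($(\epsilon,\delta,k)$-Fed-JDP).** *Let $\mathcal C$ be any set of at most $k$ agents, and let $a_{\mathcal C}$ denote all their actions. For all tables $Z,Z'$ that differ in one item of an agent outside $\mathcal C$, and all sets $S$, we require*
$$\mathbb P_Z(a_{\mathcal C}\in S)\le e^\epsilon\,\mathbb P_{Z'}(a_{\mathcal C}\in S)+\delta.$$

**Remark 2.1 (The two extremes).** The case $k=1$ is Fed-JDP. If each agent's actions are a function of its own items and of $(\epsilon,\delta)$-private broadcasts, post-processing gives Definition 1 with $k=M-1$.

**Assumptions.** For regret bounds, the items are i.i.d. and satisfy the following.

**Assumption 2.1 (Parameter).** $\|\theta^*\|_0\le s$ and $\|\theta^*\|_2\le1$.

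**Assumption 2.2 (Noise).** $r_{j,a}=x_{j,a}^\top\theta^*+\eta_{j,a}$, where $\mathbb E[e^{z\eta_{j,a}}\mid X_j]\le e^{z^2/2}$ for all $z$.

**Assumption 2.3 (Contexts).** $\|x_{j,a}^\top u\|_{\psi_2}\le\nu\|u\|_2$ for all $u$, where $\nu\ge2$. The first optimal arm $a^*$ satisfies $\mathbb E[x_{j,a^*}x_{j,a^*}^\top]\succeq\kappa I$.

**Assumption 2.4 (Margin).** The gap $\Delta_j$ between the two largest mean rewards satisfies $\mathbb P(\Delta_j\le z)\le C_{\rm mar}z^\alpha$ for all $z>0$. Here $\alpha\in[0,1]$ and $C_{\rm mar}\ge1$.

Anonymous (2025) bound $\|\theta^*\|_1$ where we bound $\|\theta^*\|_2$, and they do not impose the lower eigenvalue condition. A condition on the optimal arm of this type appears in Lee et al. (2025). Assumption 2.4 is vacuous when $\alpha=0$.

**Conventions.** Constants $c,C$ depend only on $K,\nu,\kappa,C_{\rm mar}$. Let $\Lambda=\lceil C_0\log(dMT/\delta)\rceil$, where $C_0$ is a sufficiently large constant chosen after all the others. "With high probability" (w.h.p.) means with probability at least $1-(dMT)^Ce^{-c\Lambda}$.

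## 3 SC-LASSO: A Self-Consistent Estimator

Private prediction alone does not solve the problem. One item influences the actions of all agents. Those actions determine which rewards are observed next, and the observed rewards influence the coalition. The actions of all agents are not jointly private at level $\epsilon$, so composition does not control this feedback. We remove it by letting the estimator select its own sample.

**Schedule.** Epoch $\ell$ consists of the items $E_\ell$ in rounds $2^{\ell-1}\le t<2^\ell$. There are $L\le\Lambda$ epochs, and a complete one has $n_\ell=2^{\ell-1}M$ items. Let $W_\ell>0$ solve $W=F_\ell(W)$, where
$$F_\ell(W)=\Lambda^9\bigg(\frac M{n_\ell}+\sqrt{\frac s{n_\ell}}+\frac{\sqrt{s\min\{s,k2^\ell W^\alpha\}}}{n_\ell\epsilon}\bigg).\tag{2}$$
The solution exists and is unique, since $F_\ell(W)/W$ decreases strictly from $\infty$ to $0$. Set
$$q_\ell=\min\{s,k2^\ell W_\ell^\alpha\},\qquad w_\ell=W_\ell/\Lambda,\qquad\gamma_\ell=W_\ell/\Lambda^2,\qquad\rho_\ell=W_\ell/\Lambda^3,$$
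$$\epsilon_\ell=\frac{\epsilon}{\Lambda^3\sqrt{q_\ell}},\qquad H_\ell=\frac\Lambda{\epsilon_\ell},\qquad h=\frac{\Lambda^3}\epsilon,\qquad\bar s=\Lambda s,\qquad\lambda_\ell=\frac{\rho_\ell}{(s\bar s)^{1/4}}.$$
We have $F_\ell/2\le F_{\ell+1}\le F_\ell$, $F_\ell(4W)\le2F_\ell(W)$ and $W_\ell\ge\Lambda^92^{1-\ell}$. Hence
$$W_{\ell+1}\le W_\ell\le4W_{\ell+1},\qquad 2^\ell W_\ell^\alpha\ge1,\qquad H_\ell\ge\Lambda h.\tag{3}$$
Let $\ell_0$ be the first index with $\gamma_{\ell_0}\le1$. Then $\ell_0\ge2$ and $\gamma_{\ell_0}>1/4$.

**Estimator.** Give each item an independent uniform *label* $b_j\in[K]$, and write $x_j=x_{j,b_j}$ and $y_j=r_{j,b_j}$. Fix a $C^2$ function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $j\in E_\ell$ define
$$\omega_j(\theta)=\prod_{a\in[K]}\varphi\big((x_{j,a}-x_j)^\top\theta/W_\ell\big).$$
This weight is positive only if arm $b_j$ is nearly optimal under $\theta$.

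Let $\Theta=\{\theta:\|\theta\|_0\le\bar s,\ \|\theta\|_2\le2\}$. For a deleted set $J\subseteq E_\ell$ and a centre $\theta^\circ$, let $\mathrm{SCL}_\ell(J,\theta^\circ)$ be the unique $\theta\in\Theta$ with
$$\frac1{n_\ell}\sum_{j\in E_\ell\setminus J}\omega_j(\theta)(y_j-x_j^\top\theta)x_j\in\lambda_\ell\,\partial\|\theta\|_1,\tag{4}$$
$$\max_{j\in E_\ell\setminus J,\ a\in[K]}|x_{j,a}^\top(\theta-\theta^\circ)|\le w_\ell.\tag{5}$$
It is undefined if there is no such $\theta$ or more than one.

**Theorem 1 (Invariance and stability).** *Let $\ell_0\le\ell<L$. Under Assumptions 2.1–2.3 there are vectors $\hat\theta_J$, indexed by $J\subseteq E_\ell$ with $|J|\le H_\ell$, that depend only on the items and labels of $E_\ell$ and satisfy the following.*

*(a) W.h.p., $\mathrm{SCL}_\ell(J,\theta^\circ)=\hat\theta_J$ for all such $J$ and all $\theta^\circ$ with $\max_{j\in E_\ell,a}|x_{j,a}^\top(\theta^\circ-\theta^*)|\le w_\ell/2$.*

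*(b) Let $x\in[-1,1]^d$ be independent of the epoch, with $\|x^\top u\|_{\psi_2}\le\nu\|u\|_2$ for all $u$. W.h.p., $\max_J|x^\top(\hat\theta_J-\theta^*)|\le\gamma_\ell$.*

**Discussions.** Earlier epochs enter only through the centre. By part (a), they have no effect on the estimate as long as the centre is accurate. By part (b), deleting $H$ items costs about $H\sqrt s/n$ in prediction error, even when the deletions depend on the query. Answering $q$ queries privately requires $H\approx\sqrt q/\epsilon$, which explains the last term of (2).

## 4 Algorithm Design: Bandits with a Sealed Model

Call epoch $\ell+1>\ell_0$ *sealed* if $q_\ell<s$, and *open* otherwise. Epoch $\ell_0$ is open. An open epoch $\ell$ uses a published model $\tilde\theta_\ell$, starting from $\tilde\theta_{\ell_0}=0$. A sealed epoch reveals only actions.

### 4.1 Certificates

Theorem 1 concerns typical tables. On an arbitrary table, the algorithm has to test for the properties it needs.

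A set $J$ of items is *admissible* if $|J\cap E_p|\le H_p$ for all $p$. Given a table, the labels and the published models, define recursively for $p\ge\ell_0$
$$\theta_p(J)=\mathrm{SCL}_p\big(J\cap E_p,\theta^\circ_p(J)\big),\qquad\theta_p^\circ(J)=\begin{cases}\tilde\theta_p,&p\text{ open},\\ \theta_{p-1}(J),&p\text{ sealed}.\end{cases}$$
An undefined centre gives an undefined value.

**Definition 2.** *A set $I$ with $|I|\le h$ is an $\ell$-certificate if the following hold for all $\ell_0\le p\le\ell$, with $J$ ranging over the admissible supersets of $I$.*

*(C1) The vector $\theta_p(J)$ is defined and depends on $J$ only through $J\cap E_p$.*

*(C2) If $p$ is sealed, then for each $j\in E_p\setminus I$ and each $a$, the numbers $x_{j,a}^\top\theta_{p-1}(J)$ lie in an interval of length $2\gamma_{p-1}$.*

*Let $m_\ell$ be the least size of an $\ell$-certificate, or $h$ if there is none.*

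A *question* is a finite set $\mathcal Y$ together with a set of acceptable answers $\mathcal A(\theta)\subseteq\mathcal Y$ for each $\theta$. A *witness* for $y$ is a pair $(I,B)$ in which $I$ is an $\ell$-certificate, $B\subseteq E_\ell$, and $y\in\mathcal A(\theta_\ell(J))$ for all admissible $J\supseteq I\cup B$.

**Algorithm 1** $\texttt{Answer}_\ell(\mathcal Y,\mathcal A)$

1. Let $\mathrm{cost}(y)$ be the minimum of $H_\ell/2$ and of $2|I|+|B|$ over all witnesses $(I,B)$ for $y$.
2. Return $y\in\mathcal Y$ with probability proportional to $\exp(-\epsilon_\ell\,\mathrm{cost}(y)/4)$.

### 4.2 The bandit algorithm

For $j\in E_\ell$, give the labelled arm a bonus:
$$f_{j,a}(\theta)=x_{j,a}^\top\theta+2W_\ell\mathbf 1\{a=b_j\},\qquad\mathcal A_j(\theta)=\big\{a:f_{j,a}(\theta)\ge\max_{a'}f_{j,a'}(\theta)-4\gamma_{\ell-1}\big\}.$$
The algorithm performs all computations on the *observed table*, in which unobserved rewards are replaced by $0$. Ties are broken by a fixed rule.

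**Algorithm 2** SEAL

Play $b_j$ at every item before epoch $\ell_0$. Then, for $\ell=\ell_0,\dots,L$:

1. If $\ell$ is open, play $\arg\max_af_{j,a}(\tilde\theta_\ell)$ at each item $j$.
2. If $\ell$ is sealed, start every agent with no flags. At each item $j$:
   - If its agent has $\lfloor\Lambda^2q_{\ell-1}/k\rfloor$ flags, play $b_j$.
   - Otherwise draw $a,a'$ independently from $\texttt{Answer}_{\ell-1}([K],\mathcal A_j)$. Play $a$, and give the agent a flag if $a\ne a'$.
3. If $\ell<L$, test whether $m_\ell+\mathrm{Lap}(\Lambda^2/\epsilon)>h/8$. If so, stop and play $b_j$ at all remaining items.
4. If $\ell<L$ and $\ell+1$ is open, draw $\Lambda^2s$ independent uniform *probes* $z_i\in\{\pm1\}^d$.
   - Obtain $\hat y_i$ from $\texttt{Answer}_\ell$ with $\mathcal Y=\gamma_\ell\mathbb Z\cap[-3\sqrt d,3\sqrt d]$ and $\mathcal A(\theta)=\{y:|y-z_i^\top\theta|\le2\gamma_\ell\}$.
   - Publish $\tilde\theta_{\ell+1}\in\arg\min_{\theta\in\Theta}\max_i|z_i^\top\theta-\hat y_i|$.

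Flags count the decisions whose outcome was uncertain. Only these are charged to the privacy budget.

## 5 Privacy and Utility Guarantees of SEAL

**Theorem 2 (Privacy).** *SEAL is $(\epsilon,\delta,k)$-Fed-JDP.*

**Theorem 3 (Regret).** *Under Assumptions 2.1–2.4, SEAL satisfies $\mathbb E[R(T)]\le\Lambda^{C}\,\mathfrak R$, with $\mathfrak R$ as in (1).*

**Discussions: Implications of Theorem 3.** *1. Dependence on $M$.* If $k\le M\epsilon^2$, then $s\beta/\epsilon\le s$ and (1) reduces to the non-private rate. Protection against that many colluders is free, up to logarithms. The additive $M$ is the cost of the first synchronous round.

*2. The transition at $\alpha=1/2$.* At accuracy $W$ after $n$ items, a coalition has met about $q=knW^\alpha/M$ close decisions. Solving $W=\sqrt{sq}/(n\epsilon)$ gives $W=(sk/(M\epsilon^2n))^{1/(2-\alpha)}$. The regret $nW^{1+\alpha}$ then grows with $n$ exactly when $\alpha<1/2$. The growth ends when $q$ reaches $s$ and publishing a model becomes as cheap as answering queries.

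## 6 Lower Bound

**Definition 3 (Minimax regret).** *Let $R^{\rm minimax}$ be the infimum, over $(\epsilon,\delta,k)$-Fed-JDP algorithms, of the supremum of $\mathbb E[R(T)]$ over instances satisfying Assumptions 2.1–2.4.*

**Theorem 4 (Lower bound).** *Let $K=2$, $\kappa\le1/3$ and $C_{\rm mar}\ge52$. If $\epsilon\ge1/M$ and $\delta\le\epsilon/\sqrt s$, then $R^{\rm minimax}\ge c\,\mathfrak R$ for an absolute constant $c>0$.*

**Discussions:** *1. Broadcasting is polynomially suboptimal.* For $k=M-1$ we have $\beta\ge1/2$. By Remark 2.1, algorithms that act on private broadcasts have worst-case regret $\Omega(\min\{N,s/\epsilon\})$, whatever optimizer they use. Take $\alpha=1$, $M=s$, $\epsilon=s^{-1/2}$, $\delta\le1/s$ and $T\ge\sqrt s$. Broadcasting then costs $\Omega(s^{3/2})$, whereas SEAL with $k=2$ has regret $\tilde O(s)$.

*2. Own data.* An agent may use its own items without noise. The condition $\epsilon\ge1/M$ ensures that this does not improve the rate.

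## 7 Conclusion

The size of the coalition changes the minimax regret of private federated bandits by polynomial factors, and (1) gives the dependence. Our upper bound is information-theoretic. SEAL searches exhaustively, knows $s$ and $\alpha$, needs a server that sees the items, and carries a large power of $\Lambda$. Efficient algorithms, and sharp rates for $\alpha>1$ or $\epsilon<1/M$, are left open.

# Appendix

## A Related Work

Joint privacy for linear contextual bandits goes back to Shariff and Sheffet (2018). He et al. (2022) give a lower bound whose privacy term is linear in the dimension. Zhou (2026) obtains regret $\tilde O(d\sqrt T+d^{5/2}/\epsilon)$ for adversarial contexts. In the sparse stochastic model, Chakraborty et al. (2024) obtain $\tilde O(s\sqrt T+s^{3/2}/\epsilon)$, and Anonymous (2025) state the federated analogue. Luu (2026) shows that hiding each person's own arm can reduce the privacy cost from $K/\epsilon$ to $\sqrt K/\epsilon$. There, everyone else may collude and the gain comes from having many arms. We know of no earlier regret bound that determines the effect of the number of colluders.

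Privacy against a single other participant is the marginal differential privacy of Kannan et al. (2015). Releasing predictions in place of a model was studied by Dwork and Feldman (2018) and Bassily et al. (2018), and later by Kaplan et al. (2023) and Yan (2026). In those settings the predictions do not censor the training data.

We borrow several tools. Certificates adapt the stable subsets of Kohli and Laskowski (2023) and Linder et al. (2025), and deletion-based costs follow Fang et al. (2022). We combine them with propose-test-release (Dwork and Lei, 2009) and the exponential mechanism (McSherry and Talwar, 2007). Charging only uncertain answers is an idea of Bassily et al. (2018) and Cohen and Lyu (2023). Equation (4) resembles performative stability (Perdomo et al., 2020), and our control of sparse soft-thresholding iterates is in the spirit of Xiao and Zhang (2013). The lower bound is a score attack (Cai et al., 2023) mounted from the coalition's actions.

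## B Certificates

**Lemma 1 (Sensitivity).** *Fix the labels and published models, and let $Z,Z'$ differ in item $i$. Then $|m_\ell(Z)-m_\ell(Z')|\le1$. If both values are at most $h/3$, then for any fixed question the output probabilities of $\texttt{Answer}_\ell$ on $Z$ and $Z'$ differ by a factor of at most $e^{\epsilon_\ell}$.*

*Proof.* The vector $\theta_p(J)$ does not depend on the items in $J$. So if $I$ is a certificate for $Z$ with $|I|\le h-1$, then $I\cup\{i\}$ is a certificate for $Z'$. Together with $m_\ell\le h$, this gives the first claim.

Let $I_0$ be a smallest certificate for $Z$. Suppose $\mathrm{cost}_Z(y)<H_\ell/2$, and let $(I,B)$ be an optimal witness. We claim that $(I_0,B')$ is also a witness, where $B'=B\cup(I\cap E_\ell)$.

Take an admissible $J\supseteq I_0\cup B'$ and put $J'=I_0\cup I\cup(J\cap E_\ell)$. Then $J'\cap E_\ell=J\cap E_\ell$, and $J'$ is admissible because $2h\le H_p$. Condition (C1) for $I_0$ gives $\theta_\ell(J)=\theta_\ell(J')$. Since $J'\supseteq I\cup B$, the answer $y$ is acceptable at this vector, which proves the claim.

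Optimality now gives $2|I|+|B|\le2|I_0|+|B|+|I|$. Hence $|I|\le2h/3\le h-1$, and $(I\cup\{i\},B)$ is a witness on $Z'$. Thus $\mathrm{cost}_{Z'}(y)\le\mathrm{cost}_Z(y)+2$. This inequality is trivial when $\mathrm{cost}_Z(y)=H_\ell/2$. By symmetry, each weight in Algorithm 1, and so also their sum, changes by a factor of at most $e^{\epsilon_\ell/2}$. ∎

The *ideal run* is SEAL computed on the true table in place of the observed table. It has a *fault* if either of the following occurs:

- a Laplace variable has absolute value at least $h/8$;
- a call to $\texttt{Answer}_\ell$ with $\min_y\mathrm{cost}(y)\le2h$ returns an answer of cost $H_\ell/2$.

For a single draw these have probabilities at most $e^{-\Lambda/8}$ and $|\mathcal Y|e^{-\Lambda/16}$ respectively. There are at most $2N+L(\Lambda^2s+1)$ draws, and $|\mathcal Y|\le K+7\sqrt{dN}$. So on every table, w.h.p. there is no fault.

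**Lemma 2 (Unobserved rewards are never needed).** *Run SEAL and the ideal run on any table with the same random seeds. If the ideal run has no fault, the two runs coincide.*

*Proof.* We show by induction that the runs also have the same $\ell$-certificates, and the same vectors $\theta_p(J)$, $p\le\ell$, for admissible supersets $J$ of these certificates. This is vacuous at $\ell_0-1$. If it holds at $\ell-1$, the tests and costs agree, so the actions of epoch $\ell$ agree.

Let $I$ be an $(\ell-1)$-certificate. Condition (C2) at $p=\ell$ has the same truth value in both runs, so assume it holds. Take an admissible $J\supseteq I$, an item $j\in E_\ell\setminus J$, and a vector $\theta$ satisfying (5) with centre $\theta_\ell^\circ(J)$. It suffices to show that $\omega_j(\theta)>0$ implies $a_j=b_j$. Then (4) uses only observed rewards throughout the region (5), and both runs have the same solution set.

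The implication is immediate if the agent had exhausted its flags. Otherwise we claim that $a_j$ maximizes $f_{j,\cdot}(\theta_\ell^\circ(J))$ to within $w_\ell$. In an open epoch it is an exact maximizer.

In a sealed epoch, (C2) shows that $(I,\emptyset)$ is a witness for the maximizer of $f_{j,\cdot}(\theta_{\ell-1}(I))$. Since there is no fault, $a_j$ has a witness $(I',B)$ with $2|I'|+|B|<H_{\ell-1}/2$. The set $I\cup I'\cup B$ is admissible, and $a_j$ is $4\gamma_{\ell-1}$-optimal there. By (C2) it is $8\gamma_{\ell-1}$-optimal at $J$. Finally $8\gamma_{\ell-1}\le w_\ell$ by (3), which proves the claim.

By (5), $a_j$ maximizes $f_{j,\cdot}(\theta)$ to within $3w_\ell<W_\ell$. If $\omega_j(\theta)>0$, then $f_{j,b_j}(\theta)$ exceeds every other score by more than $W_\ell$. Hence $a_j=b_j$. ∎

## C Proof of Theorem 1

*Proof.* Drop the index $\ell$, and put $\xi=W/\Lambda^9$ and $\eta_j=\eta_{j,b_j}$. From (2) and $\gamma\le1$,
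$$\sqrt{s/n}\le\xi\le\Lambda^{-7},\qquad H\sqrt s/n\le\Lambda^4\xi,\qquad(\bar s+H+1)/n\le3\Lambda^4\xi,\qquad\rho=\Lambda^6\xi.\tag{6}$$
Call a vector *sparse* if it has at most $3\bar s$ nonzero entries. Let $\|g\|_{\rm sp}$ be the maximum of $z^\top g$ over sparse unit vectors $z$, and let $|z|_j=\sum_a|x_{j,a}^\top z|$. Unless stated otherwise, $|J|\le H+1$.

**1. A surrogate equation.** Choose $\chi:\mathbb R\to\mathbb R$ equal to the identity on $[-2w,2w]$, with $|\chi|\le3w$, $|\chi'|\le1$, and $\chi'$ Lipschitz with constant $1/w$. For $u=\theta-\theta^*$ define
$$\tilde\omega_j(u)=\prod_a\varphi\Big(\frac{(x_{j,a}-x_j)^\top\theta^*+\chi(x_{j,a}^\top u)-\chi(x_j^\top u)}W\Big),\qquad\omega_j^*=\tilde\omega_j(0),$$
$$G_J(u)=\frac1n\sum_{j\in E\setminus J}x_j\Big[\omega_j^*\,x_j^\top u+(\tilde\omega_j(u)-\omega_j^*)\chi(x_j^\top u)-\tilde\omega_j(u)\eta_j\Big].\tag{7}$$
If $|x_{j,a}^\top u|\le2w$ for all $j\in E\setminus J$ and all $a$, then (4) is the same as
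$$-G_J(u)\in\lambda\,\partial\|\theta^*+u\|_1.\tag{8}$$
We have $|\nabla\tilde\omega_j(u)^\top z|\le C|z|_j/W$ and $|\tilde\omega_j-\omega_j^*|\le Cw/W$. Let $\Sigma=\mathbb E[\omega_j^*x_jx_j^\top]$. Since $\omega_j^*=1$ when $b_j=a^*$, we have $(\kappa/K)I\preceq\Sigma\preceq CI$.

**2. Concentration.** W.h.p. the following hold for all $B\subseteq E$, all sparse unit $z,z'$, and all sparse $u$ with $\|u\|_2\le3$:
$$\max_j|\eta_j|\le\sqrt\Lambda,\qquad\Big\|\frac1n\sum_{j\in E}\omega_j^*\eta_jx_j\Big\|_\infty\le\sqrt{\Lambda/n},\tag{9}$$
$$\sum_{j\in E}|z|_j^2\le Cn,\qquad\sum_{j\in B}|z|_j^2\le C\Lambda(\bar s+|B|),\tag{10}$$
$$\Big|z^\top\Big(\frac1n\sum_{j\in E}\omega_j^*x_jx_j^\top-\Sigma\Big)z'\Big|\le C\Lambda\xi,\tag{11}$$
$$\Big|\frac1n\sum_{j\in E}\eta_j(x_j^\top z)\big(\nabla\tilde\omega_j(u)^\top z'\big)\Big|\le C\Lambda^{3/2}\xi/W.\tag{12}$$

Sub-Gaussian tails give (9). For (10) and (11), apply Fact 1 on a $1/4$-net of the unit sphere of each support, and take a union bound. Use $D=\Lambda\bar s\le n$ for sums over $E$, and $D=\Lambda(\bar s+|B|)$ for sums over $B$.

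For (12), replace $\eta_j$ by $\eta_j\mathbf 1\{|\eta_j|\le\sqrt\Lambda\}$ minus its conditional mean given $(X_j,b_j)$. On (9) this changes each $\eta_j$ by at most $2e^{-\Lambda/4}\le\xi$. By (10) it changes the average by at most $C\xi/W$.

For fixed $(u,z,z')$, the new summands are independent and centred, with $\psi_1$-norm at most $C\sqrt\Lambda/W$. Fact 1 with $D=\Lambda\bar s$ gives (12) on a net of mesh $(dn)^{-2}$, which has at most $e^{C\bar s\log(dn)}\le e^{D/2}$ points. On (9), the average is Lipschitz in $(u,z,z')$ with constant $C\sqrt\Lambda d^{3/2}(1+1/w)/W$. Since $w\ge n^{-1/2}$, the bound extends off the net.

**3. The surrogate is almost linear.** We claim that for $u,u'\in\Theta-\theta^*$,
$$\|G_J(u)-G_J(u')-\Sigma(u-u')\|_{\rm sp}\le(C/\Lambda)\|u-u'\|_2.\tag{13}$$
Consider the three terms of (7), with errors measured in units of $\|u-u'\|_2$.

- By (6), (10) and (11), the first term contributes at most $C\Lambda\xi+C\Lambda^5\xi$.
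- The second term in brackets changes by at most $C(w/W)|u-u'|_j$. By (10) it contributes $C/\Lambda$.
- For the third term, integrate the gradient along the segment from $u'$ to $u$. By (12) the full sum contributes $C\Lambda^{3/2}\xi/W$. By (9) and (10), removing $J$ adds $C\Lambda^{11/2}\xi/W$.

Each contribution is at most $C/\Lambda$, which proves (13). Also, (9), (10) and Cauchy–Schwarz give
$$\|G_J(0)\|_{\rm sp}\le C\Lambda\xi+C\Lambda\sqrt{H(\bar s+H)}/n\le C\rho/\sqrt\Lambda.\tag{14}$$

**4. Existence and uniqueness.** Choose a constant $\tau>0$ with $\tau\Sigma\preceq I$. Put $c_1=\tau\kappa/(3K)$ and $\Psi(u)=u-\tau G_J(u)$. Consider the closed set $\Theta_0=\{\theta:\|\theta\|_0\le\bar s,\ \|\theta-\theta^*\|_2\le\rho\}\subseteq\Theta$. For $u,u'\in\Theta_0-\theta^*$, (13) and (14) give
$$\|\Psi(u)-\Psi(u')\|_{\rm sp}\le(1-2c_1)\|u-u'\|_2,\qquad\|\Psi(u)\|_{\rm sp}\le(1-c_1)\rho.$$

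Let $\mathcal T(\theta)$ be the vector $\theta^*+\Psi(\theta-\theta^*)$ soft-thresholded at $\tau\lambda$. Since $\tau^2\lambda^2\bar s/2=\tau^2\rho^2\sqrt\Lambda/2>\rho^2$, fewer than $\bar s/2$ entries of $\Psi(\theta-\theta^*)$ exceed $\tau\lambda$ in absolute value. Thus $\|\mathcal T(\theta)\|_0\le s+\bar s/2\le\bar s$, and
$$\|\mathcal T(\theta)-\theta^*\|_2\le(1-c_1)\rho+\tau\lambda\sqrt s\le\rho.$$
So $\mathcal T$ maps $\Theta_0$ to itself. It is a contraction, because differences of its values are sparse and soft-thresholding is coordinatewise 1-Lipschitz. Its fixed point solves (8).

Now let $u,u'\in\Theta-\theta^*$ solve (8) for $J$ and $J'$ respectively. Monotonicity of the subdifferential gives $\langle G_J(u)-G_{J'}(u'),u-u'\rangle\le0$. Together with (13), this yields
$$\|u-u'\|_2\le C\|G_{J'}(u')-G_J(u')\|_{\rm sp}.\tag{15}$$
Taking $J=J'$ proves uniqueness.

On every outcome, define $u_J$ as the unique solution of (8) in $\Theta-\theta^*$ if there is one, and as $0$ otherwise. Then $u_J$ depends only on the items and labels of $E\setminus J$. On the event of Step 2, $\|u_J\|_2\le\rho$. Put $\hat\theta_J=\theta^*+u_J$.

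**5. Predictions.** If $|x_j^\top u|\le1$, the bracket in (7) is at most $3\sqrt\Lambda$ in absolute value. Every $x\in[-1,1]^d$ has $\|x\|_{\rm sp}\le\sqrt{3\bar s}$. So for $|J|\le H$, (15) gives
$$|x_j^\top u_{J\cup\{j\}}|\le1\ \Longrightarrow\ \max_a|x_{j,a}^\top(u_J-u_{J\cup\{j\}})|\le C\sqrt\Lambda\,\bar s/n\le\rho.\tag{16}$$

By independence, w.h.p. $|x_j^\top u_{\{j\}}|\le\sqrt\Lambda\rho\le1/2$ for all $j$. Then (16) gives $|x_j^\top u_\emptyset|\le1$ for all $j$. Applying (15) with $u'=u_\emptyset$, and then (10), we get
$$\|u_J-u_\emptyset\|_2\le C\Lambda\sqrt{H(\bar s+H)}/n\qquad(|J|\le H+1).$$

Now either take $S=\emptyset$ and $x$ as in part (b), or take $S=\{j\}$ and $x=x_{j,a}$. In both cases $x$ is independent of all the vectors $u_{J\cup S}$. There are at most $(n+1)^H$ sets with $|J|\le H$. A union bound over them and the bound on $\|x\|_{\rm sp}$ show that w.h.p., for all these sets,
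$$|x^\top(u_{J\cup S}-u_S)|\le\sqrt{\min\{H\Lambda,3\bar s\}}\,\|u_{J\cup S}-u_S\|_2\le C\Lambda^2H\sqrt s/n\le C\rho.$$
Here we used $\min\{H\Lambda,3\bar s\}(\bar s+H)\le4H\Lambda\bar s$. Also $|x^\top u_S|\le\sqrt\Lambda\rho$ w.h.p. Hence $|x^\top u_{J\cup S}|\le\gamma/2$. The first case proves (b).

The second case and (16) give $|x_{j,a}^\top u_J|\le\gamma$ for all $j$, $a$ and $|J|\le H$. For $\theta^\circ$ as in (a), the region (5) therefore contains $\hat\theta_J$. Throughout that region $|x_{j,a}^\top u|\le2w$ for $j\in E\setminus J$, so (4) and (8) agree there. Uniqueness for (8) proves (a). ∎

## D Proof of Theorem 2

*Proof.* Fix $\mathcal C,Z,Z'$ as in Definition 1, and condition on the labels and probes. The *view* consists of the test outcomes, the probe answers, and the pairs $(a,a')$ drawn for members of $\mathcal C$. It determines $a_{\mathcal C}$ by the same function on both tables. In the ideal run, draws made for other agents have no effect on the view.

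Modify both ideal runs so that test $\ell$ stops whenever $\max\{m_\ell(Z),m_\ell(Z')\}>h/3$, both values being computed from the models in the current view. By Lemma 1, both values then exceed $h/4$. The modification therefore changes nothing unless there is a fault. Let $P,P'$ be the laws of the modified views.

Condition on the past, and let $r$ be the log-likelihood ratio of the next component of the view. By Lemma 1, $|r|$ is at most $\epsilon/\Lambda^2$ for a test, $\epsilon_\ell$ for a probe, and $2\epsilon_\ell$ for a pair drawn from $\texttt{Answer}_\ell$. Put $\mu=\Lambda/\epsilon$, so that $|\mu r|\le1$. From $\mathbb E_Pe^{-r}=1$ and $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E_Pr\le\mathbb E_Pr^2$ and
$$\mathbb E_Pe^{\mu r}\le1+2\mu^2\,\mathbb E_Pr^2.\tag{17}$$

For a pair, let $\pi=P(a\ne a')$ and let $a^\circ$ be the most likely arm under $P$. Then $P(a\ne a^\circ)\le\pi$, so $|P(a^\circ)-P'(a^\circ)|\le2\epsilon_\ell\pi$. Since $P(a^\circ)\ge1/K$, the outcome $(a^\circ,a^\circ)$ has $|r|\le C\epsilon_\ell\pi$. The other outcomes have total probability at most $2\pi$. Thus $\mathbb E_Pr^2\le C\epsilon_\ell^2\pi$.

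Let $\varsigma_\ell=C_1\mu^2\epsilon_\ell^2\le1$, where $C_1$ is a large constant. As $e^{\mu r}\ge1/3$, (17) gives
$$\mathbb E_P\exp\big(\mu r-\varsigma_\ell\mathbf 1\{a\ne a'\}\big)\le1+C\mu^2\epsilon_\ell^2\pi-\varsigma_\ell\pi/6\le1.$$

Charge $2\mu^2\epsilon^2/\Lambda^4$ for each test. Charge $\varsigma_\ell$ for each probe answered by $\texttt{Answer}_\ell$ and each coalition flag it produces. Then $\exp(\mu\sum r-\text{charges})$ is a supermartingale under $P$.

For each $\ell$ there are at most $\Lambda^2q_\ell$ such probes or flags. The total charge is therefore at most $CL\mu^2\epsilon^2/\Lambda^4\le1$. Markov's inequality gives $P(\sum r>\epsilon)\le e^{1-\Lambda}\le\delta/2$. Hence $P(S)\le e^\epsilon P'(S)+\delta/2$ for every set $S$ of views.

By Lemma 2, on either table the real view equals the modified view unless the ideal run has a fault. A fault has probability at most $\delta/8$. This adds at most $(1+e^\epsilon)\delta/8\le\delta/2$. ∎

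## E Proof of Theorem 3

*Proof.* By Lemma 2 it suffices to analyse the ideal run. All statements below hold w.h.p. Since $R(T)\le2N\sqrt d$, the exceptional event adds at most $1$ to the expected regret.

**1. The centres are accurate.** We show inductively that the run has not stopped before epoch $\ell$, that $\emptyset$ is an $(\ell-1)$-certificate, and that
$$\max_{j\in E_\ell,\,a}|x_{j,a}^\top(\theta^\circ_\ell(J)-\theta^*)|\le w_\ell/2\quad\text{for all admissible }J.\tag{18}$$
At $\ell_0$ this holds because $|x_{j,a}^\top\theta^*|\le\sqrt\Lambda\le w_{\ell_0}/2$.

Assume it at $\ell<L$. Theorem 1(a) gives $\theta_\ell(J)=\hat\theta_{J\cap E_\ell}$, which is (C1). If $\ell$ is sealed, Theorem 1(b) for epoch $\ell-1$ gives (C2). So $m_\ell=0$ and the run continues. If $\ell+1$ is sealed, Theorem 1(b) and (3) give (18) at $\ell+1$.

Suppose $\ell+1$ is open. By Theorem 1(b), the grid point nearest to $z_i^\top\theta^*$ has cost $0$. Hence $\hat y_i$ has cost below $H_\ell/2$ and is acceptable at some admissible $J$. This gives $|\hat y_i-z_i^\top\theta^*|\le3\gamma_\ell$, and so $|z_i^\top(\tilde\theta_{\ell+1}-\theta^*)|\le6\gamma_\ell$ for all $i$.

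Fact 1 with $D=c\Lambda\bar s$ and the net used for (11) show that the average of $(z_i^\top u)^2$ is at least $\|u\|_2^2/4$ for all sparse $u$. Thus $\|\tilde\theta_{\ell+1}-\theta^*\|_2\le12\gamma_\ell$. The contexts of epoch $\ell+1$ are independent of this vector. Their prediction errors are therefore at most $12\sqrt\Lambda\gamma_\ell\le w_{\ell+1}/2$, which completes the induction.

**2. The actions are accurate.** In an open epoch, (18) shows that the played arm loses at most $2W_\ell+w_\ell\le3W_\ell$ in mean reward. In a sealed epoch, the maximizer of $f_{j,\cdot}(\theta^*)$ has cost $0$. Both drawn arms are then acceptable at some admissible set, so each loses at most $2W_\ell+6\gamma_{\ell-1}\le3W_\ell$.

Consequently, flags occur only at items with $\Delta_j\le3W_\ell$. For one agent in a sealed epoch, the number of such items is binomial with mean at most
$$C2^{\ell-1}W_{\ell-1}^\alpha=Cq_{\ell-1}/k.$$
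By (3), $q_{\ell-1}/k\ge1$. Chernoff's bound shows that w.h.p. no agent exhausts its flags.

**3. Summation.** An item in epoch $\ell\ge\ell_0$ has regret at most $3W_\ell\mathbf 1\{\Delta_j\le3W_\ell\}$, and $W_\ell\le\Lambda^2$. An earlier item has expected regret at most $C$, and $W_\ell>1$. Therefore
$$\mathbb E[R(T)]\le1+C\Lambda^4\sum_{\ell\le L}n_\ell\min\{1,W_\ell\}^{1+\alpha}.$$

One of the three terms of (2) accounts for at least a third of $W_\ell$. If it is the first or the second, the summand is at most $\Lambda^CM$ or $\Lambda^Cs^{(1+\alpha)/2}N^{(1-\alpha)/2}$ respectively. If it is the third, then
$$W_\ell\le3\Lambda^9\frac{s}{\epsilon n_\ell}\qquad\text{and}\qquad W_\ell^{2-\alpha}\le18\Lambda^{18}\frac{sk}{M\epsilon^2n_\ell}.$$
Since $n_\ell\le N$, Lemma 3 bounds the summand by $\Lambda^C\mathfrak P$. Finally, every algorithm has expected regret at most $CN$. ∎

## F Proof of Theorem 4

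*Proof.* Let $m=s-1$, let $0<\sigma\le c$ for a small absolute constant $c$, and put $p=\sigma^\alpha/2$.

**1. The hard instances.** Take $x_{j,1}=-x_{j,2}$, with independent coordinates. The first coordinate $\iota_j$ is $0$ with probability $p$, and is a uniform sign otherwise. The other coordinates are uniform on $[-1,1]$, and $g_j$ denotes the first $m$ of them. Let
$$\theta^*=(\tfrac12,\vartheta,0),\qquad\vartheta\sim\mathcal N(0,\sigma^2I_m/m),\qquad r_{j,1}=-r_{j,2}=x_{j,1}^\top\theta^*+\eta_j,$$
with independent standard normal $\eta_j$. Call item $j$ *hard* if $\iota_j=0$.

On the event $\mathcal G=\{\sigma/100\le\|\vartheta\|_2\le100\sigma\}$, Assumptions 2.1–2.3 hold. For the margin, note that $\Delta_j=|\iota_j+2g_j^\top\vartheta|$. By Fact 3, hard items contribute at most $p\min\{1,100z/\sigma\}\le50z^\alpha$ to $\mathbb P(\Delta_j\le z)$. A symmetric unimodal density is at most $2$ outside $(-1/4,1/4)$, so the other items contribute at most $\min\{1,2z\}\le2z^\alpha$. Thus Assumption 2.4 holds too.

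**2. Reduction to a correlation bound.** Fix $t\le T$ and a coalition $\mathcal C$ of size $k$, and put $n=Mt$. Let $Q$ be the set of the coalition's hard items in the first $t$ rounds, and let $q=\mathbb E|Q|=pkt$. Encode arms 1 and 2 as $\hat a_j=+1$ and $\hat a_j=-1$, and set $V=\sum_{j\in Q}\hat a_jg_j$.

The regret on $Q$ equals $\sum_{j\in Q}|g_j^\top\vartheta|-\langle V,\vartheta\rangle$. We have
$$\mathbb E|g_j^\top\vartheta|\ge\sqrt{2/\pi}\,\sigma\,\mathbb E\|g_j\|_1/m\ge\sigma/3.$$
The complement of $\mathcal G$ accounts for at most $2q\,\mathbb E[\|\vartheta\|_2\mathbf 1_{\mathcal G^c}]\le q\sigma/25$ of the expected regret on $Q$. Suppose that, for every such coalition,
$$\mathbb E\langle V,\vartheta\rangle\le q\sigma/10.\tag{19}$$
Then each coalition has expected regret at least $q\sigma/6$ on $\mathcal G$. Averaging over coalitions shows that some valid instance has
$$\mathbb E[R(T)]\ge n\sigma^{1+\alpha}/12.\tag{20}$$

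**3. The non-private terms.** For $t=1$, $V$ is independent of $\vartheta$, so (19) holds with $\sigma=c$. This gives $\Omega(M)$.

For general $t$, let $i$ range over the $n$ items of the first $t$ rounds. Given these items, the posterior of $\vartheta$ is Gaussian, and its score $\sum_i\eta_ig_i-m\vartheta/\sigma^2$ has mean zero. Therefore
$$\mathbb E\langle V,\vartheta\rangle=\frac{\sigma^2}m\sum_i\mathbb E[\eta_i\langle g_i,V\rangle].\tag{21}$$
For an item $j$ and a fixed set $S$ of items,
$$\mathbb E\Big[\mathbf 1\{\iota_j=0\}\,\hat a_j\Big\langle g_j,\sum_{i\in S}\eta_ig_i\Big\rangle\Big]\le p\sqrt{m|S|}.\tag{22}$$
Indeed, the term $i=j$ has mean zero because $\eta_j$ is independent of $(X_j,\hat a_j)$. The remaining inner product is independent of $\iota_j$ and has second moment at most $m|S|$.

Taking $S$ to be all $n$ items gives $\mathbb E\langle V,\vartheta\rangle\le q\sigma^2\sqrt{n/m}$. So (19) holds for $t=T$ and $\sigma=c\min\{1,\sqrt{s/N}\}$. Then (20) gives $\Omega(\min\{N,s^{(1+\alpha)/2}N^{(1-\alpha)/2}\})$.

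**4. The private term.** Split (21) according to whether item $i$ and the summand $\hat a_jg_j$ of $V$ belong to the same agent. By (22), the pairs with the same agent contribute at most $q\sqrt{mt}$ to the sum.

For an item $i$ of agent $v$, let $V_{-v}$ omit the summands of $v$, and put $Y=\eta_i\langle g_i,V_{-v}\rangle$. Let $Z'$ replace item $i$ by an independent copy given $\vartheta$. Let $Y'=\eta_i\langle g_i,V'_{-v}\rangle$, where $V'_{-v}$ comes from a run on $Z'$.

Given $(\vartheta,Z,Z')$, the variables $Y$ and $Y'$ are the same function of the actions of $\mathcal C\setminus\{v\}$. This function is bounded by
$$U=|\eta_i|\sum_{j\in Q\text{ not of }v}|\langle g_i,g_j\rangle|,\qquad\text{where }\mathbb EU\le q\sqrt m.$$
Integrating Definition 1 over the level sets of its positive and negative parts gives
$$\mathbb EY\le\mathbb EY'+2\epsilon\,\mathbb E|Y'|+2\delta\,\mathbb EU.$$

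The vector $V'_{-v}$ is independent of $(g_i,\eta_i)$. Hence $\mathbb EY'=0$ and $\mathbb E(Y')^2\le\mathbb E\|V'_{-v}\|_2^2$. Whatever the actions, $\|V'_{-v}\|_2^2$ is at most $|Q|$ times the squared operator norm of the matrix $(g_j)_{j\in Q}$. Fact 2 then gives $\mathbb E(Y')^2\le Cq(m+q)$. Since $\delta\le\epsilon/\sqrt s$, we obtain $\mathbb EY\le C\epsilon(\sqrt{qm}+q)$. Substituting in (21),
$$\frac{\mathbb E\langle V,\vartheta\rangle}{q\sigma}\le\sigma\sqrt{\frac tm}+C\,\frac{\sigma n\epsilon}{\sqrt{qm}}+C\,\frac{\sigma n\epsilon}m.$$

Take $\sigma=c\,\zeta(n)$, with $\zeta$ as in Lemma 3. Using $M\epsilon\ge1$ and $q=\sigma^\alpha kn/(2M)$,
$$\frac{\sigma^2t}m\le\frac{c^2s}{M\epsilon m}\le2c^2,\qquad\frac{(\sigma n\epsilon)^2}{qm}=\frac{2\sigma^{2-\alpha}nM\epsilon^2}{km}\le4c,\qquad\frac{\sigma n\epsilon}m\le2c.$$
So (19) holds when $c$ is small. By (20), the regret is $\Omega(n\zeta(n)^{1+\alpha})$ for every multiple $n\le N$ of $M$.

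The function $\zeta$ is nonincreasing, so rounding a real $n\in[M,N]$ down to a multiple of $M$ loses a factor of at most $2$. Values $n<M$ are covered by the bound $\Omega(M)$. Lemma 3 now gives $\Omega(\min\{N,\mathfrak P\})$. The largest of our three lower bounds is $\Omega(\mathfrak R)$. ∎

## G Auxiliary Results

**Lemma 3.** *Let $\zeta(n)=\min\{1,\ s/(\epsilon n),\ (sk/(M\epsilon^2n))^{1/(2-\alpha)}\}$. Then*
$$\max_{0<n\le N}n\zeta(n)^{1+\alpha}=\min\{N,\mathfrak P\}.$$

*Proof.* Put $A=s/\epsilon$. If $\beta=1$, then $\zeta(n)=\min\{1,A/n\}$ and both sides equal $\min\{N,A\}$. Otherwise let $n_*=A\beta^{-1/(1-\alpha)}$, read as $\infty$ when $\alpha=1$. Then
$$n\zeta(n)^{1+\alpha}=\begin{cases}n,&n\le A\beta,\\ n^{\frac{1-2\alpha}{2-\alpha}}(A\beta)^{\frac{1+\alpha}{2-\alpha}},&A\beta\le n\le n_*,\\ A^{1+\alpha}n^{-\alpha},&n\ge n_*.\end{cases}$$
For $\alpha\ge1/2$ the maximum is attained at $\min\{N,A\beta\}$. For $\alpha<1/2$ it is attained at $\min\{N,n_*\}$, and the value at $n_*$ is $A\beta^{\alpha/(1-\alpha)}$. ∎

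**Fact 1 (Bernstein; Vershynin, 2018, Theorem 2.8.1 and Lemma 2.7.7).** If $Y_1,\dots,Y_n$ are independent with $\|Y_i\|_{\psi_1}\le b$, then $|\sum_i(Y_i-\mathbb EY_i)|\le Cb(\sqrt{nD}+D)$ with probability at least $1-2e^{-D}$. Also, $\|YY'\|_{\psi_1}\le\|Y\|_{\psi_2}\|Y'\|_{\psi_2}$.

**Fact 2 (Vershynin, 2018, Theorem 4.4.5, integrated).** An $m\times m'$ matrix $G$ with independent centred entries in $[-1,1]$ satisfies $\mathbb E\|G\|_{\rm op}^2\le C(m+m')$.

**Fact 3 (Ball, 1986).** If $g$ is uniform on $[-1,1]^m$ and $\vartheta\ne0$, the density of $g^\top\vartheta$ is at most $1/\|\vartheta\|_2$. It is symmetric and unimodal, being a marginal of a symmetric log-concave law.
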